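# Differential abundance analysis without sparse effects: three visits suffice in log linear models with sparse interactions and unequal relaxation rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequencing measures relative abundances, so differential abundance methods usually assume that most taxa, or the typical taxon, do not respond to the covariate. We show that this assumption can be dropped in a randomized study with a baseline and two follow-up visits, provided that log abundances follow a linear autoregression with sparse interactions and unequal relaxation rates. All taxa may respond, and random effects and errors may be dependent across taxa. We construct simultaneous confidence sets for the effects on absolute abundance that are valid in finite samples for multinomial read counts. Under tail, non-degeneracy and depth conditions, their width for $m$ taxa and $n$ subjects is of order $\sqrt{(\log m)/n}$, which is optimal even when absolute abundances are measured. Two visits do not suffice. For independent taxa, we find the minimax rate for the compositional bias and attain it in closed form. With Gaussian errors in addition, we determine how much the relaxation rates must differ for relative data to match, asymptotically, the Benjamini–Hochberg procedure on absolute data.

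## 1 Background

An intervention such as an antibiotic or a diet changes the absolute abundances of microbial taxa. Sequencing records only their proportions. Regression on centered log-ratio (CLR) data therefore estimates $\alpha_i-\bar\alpha$, where $\alpha_i$ is the effect on the log absolute abundance of taxon $i$ and $\bar\alpha$ is the average effect. Deciding which taxa have changed requires knowledge of the bias $\bar\alpha$.

One approach is to restrict the effects. LinDA, proposed by Zhou et al. [1], estimates the bias from the mode of the regression coefficients. It controls the false discovery rate (FDR) asymptotically when the taxa are independent, the errors are Gaussian, and the density of effect plus noise peaks at zero. ANCOM-BC [2] makes a related correction, DACOMP [3] uses unchanged reference taxa, and the RDB test [4] needs an unchanged majority. Gu et al. [5] allow more than half of the taxa to change, but keep the mode at zero. Even with an unchanged majority, the results of Kotekal and Gao [6] show that the worst-case error for the bias is of order $(n\log m)^{-1/2}$ in the Gaussian problem when a fixed fraction of taxa respond.

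Without some restriction, Nixon et al. [7] prove that consistent estimation is impossible. The usual remedies are to place a prior on the total microbial load or to measure it [8].

Another line of work uses time series. Fisher and Mehta [9] infer sparse interactions from relative abundances. BEEM [10] estimates the load jointly with a Lotka–Volterra model, and Remien et al. [11] study which parameters of the deterministic model are determined by proportions. The idea that dynamics carry information about load comes from this literature. To our knowledge, it provides neither error control nor optimal rates for covariate effects.

In this paper we add one lagged term to the mixed-effect model of [1]. This gives the multivariate Gompertz model of community ecology [12], with subject-level random effects. We prove that three visits then identify all absolute effects when interactions are sparse and taxa relax at unequal rates. No taxon has to be unchanged, and the mode of the effects can be anywhere. Unequal rates have empirical support: Li et al. [13] reject equality of mean-reversion rates across genera in most of the human series they examine.

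Several tools are borrowed from econometrics. They are the use of lagged levels as instruments for differences [14], test inversion [15], self-normalized moment constraints [16], and split-sample estimation with many weak instruments [17, 18].

## 2 Results

### 2.1 Interacting taxa

**Setup** A covariate is assigned at random after a baseline visit and held fixed over two equal intervals. Log abundances follow a linear autoregression in which each taxon acts on, and is acted on by, at most $d$ taxa. Up to $k$ unknown taxa may behave arbitrarily in the second interval.

The mechanism is easiest to see without interactions. Suppose taxon $i$ retains a fraction $\rho_i$ of a perturbation over one interval. The covariate then adds $\alpha_i$ to its first increment and $\rho_i\alpha_i$ to its second. The population CLR coefficients $D_{i1},D_{i2}$ of the two increments satisfy
$$D_{i2}-\rho_iD_{i1}=\bar\alpha\,\rho_i+\text{constant}.$$
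So the bias is the slope of a line across taxa. The $\rho_i$ can be learned separately, from the decay of each subject's baseline deviations.

**Results** Theorem 1(a) gives simultaneous confidence sets for all $\alpha_i$. They are valid for any sample size, error distribution and library sizes.

Theorem 1(b) bounds their width by a multiple of $\sqrt{(\log m)/n}$ once $n$ exceeds a power of $\log m$. The bound needs sub-exponential tails, an informative baseline, unequal relaxation rates, and at least two reads per taxon and sample. Theorem 2 shows that this order is optimal. It also shows that identification fails with two visits, with equal rates, or when one taxon may act on all others.

### 2.2 Independent taxa

**Setup** As in the theory of [1], the taxa are now independent. Let $\tau$ be a lower bound on the standard deviation of $\rho_1,\dots,\rho_m$.

**Results** Under bounded effects, bounded fourth moments and an informative baseline, Theorem 3 shows that the minimax mean squared error for the bias is of order
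$$\min\Big\{1,\ \frac1{mn\tau^2}+\frac1{mn^2\tau^4}\Big\}.$$
An estimator computable in $O(mn)$ operations attains it. For fixed $\tau$, the root mean squared error is of order $(mn)^{-1/2}$, whatever the fraction of differential taxa.

For Gaussian errors and $n\ge 2+\log m$, Theorem 4 locates a threshold at
$$\tau_*^2=\frac{\log m}{m}+\sqrt{\frac{\log m}{mn}}.$$
When $\tau\gg\tau_*$, the corrected tests control the FDR asymptotically. They match the Benjamini–Hochberg (BH) procedure on absolute abundances, up to a vanishing change of level. When $\tau\ll\tau_*$, no procedure can do both.

Finally, Theorem 5 treats unknown nonlinear dynamics of independent taxa. Under regularity conditions, identification fails only when all taxa share the same linear relaxation, up to terms with a common period.

## 3 Discussion

Compositional data cannot be interpreted on the absolute scale without assumptions. Ours concern the dynamics of the community and leave the pattern of effects free. This matters for broad interventions, under which most taxa may move in the same direction. It also has a consequence for design: in this model, a pre- and post-treatment comparison does not determine the bias, while one further visit can.

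The approach has limitations. First, the covariate must start after baseline and be independent of it, so case-control studies are not covered. Second, the visits must be spaced so that taxa relax by different amounts between them. Third, Algorithm 1 involves a combinatorial search and has conservative constants. It remains valid with zero counts, but its width bound does not cover them. Fourth, the guarantees for the fast Algorithm 2 need independent taxa, and its FDR guarantee is asymptotic. We have not evaluated either algorithm numerically.

## 4 Conclusions

In a log linear dynamic model with sparse interactions, unequal relaxation rates can take the place of unchanged taxa. Under the conditions above, three visits of relative abundance data yield absolute effects at the rate available from absolute measurements.

## 5 Methods

### 5.1 Setup

We write $C,c$ for positive constants that depend only on the bounds $K,L$ below and may change between occurrences. There are $m\ge3$ taxa and $n$ i.i.d. subjects. The subject index $s$ is usually suppressed.

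Let $x_t\in\mathbb R^m$ be the log absolute abundances at visit $t=0,1,2$, and let $u$ be the covariate. We assume
$$x_{it}=A_ix_{t-1}+u\alpha_i+\gamma_i+\varepsilon_{it}\tag{1}$$
for all $i$ at $t=1$, and for $i$ in an unknown set $G$ at $t=2$. Here $A_i$ is row $i$ of an unknown matrix $A$. The subject's random effect $\gamma$ also absorbs intercepts and baseline covariates. The row sums $a_i=A_i\mathbf 1$ describe relaxation: $a_i$ is the fraction of a community-wide perturbation that taxon $i$ retains after one interval.

We impose three conditions.

(i) The three objects $u$, $(x_0,\gamma)$ and $(\varepsilon_1,\varepsilon_2)$ are mutually independent. Their distributions are arbitrary.

(ii) The pair $(G,A)$ is *admissible*. This means that $|G|\ge m-k$, that the submatrix with rows in $G$ has at most $d$ nonzero entries in each row and column, and that $\|A_i\|_1\le L$ for $i\in G$. The bounds $k\ge0$, $d\ge1$ and $L$ are given.

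(iii) The measurements are
$$W_t=x_t+\ell_t\mathbf 1+g_t\quad(t=0,1,2),\qquad W^*=x_0+\ell^*\mathbf 1+g^*.$$
The scalars $\ell_t,\ell^*$ are unknown and arbitrary. The errors $g^*$ and $(g_0,g_1,g_2)$ are independent of each other and of the abundances and variables in (1).

Condition (iii) covers exactly observed compositions, for which the errors vanish. It also covers read counts. Suppose that, given all latent variables and the library sizes $N_t$, the count vectors $Y_t$ are independent and multinomial with probabilities $\pi_{it}\propto\exp(x_{it})$. Order the reads of each sample at random and attach to them the arrival times of a unit-rate Poisson process. Put
$$W_{it}=-\log(\text{time of the first read of taxon }i\text{ at visit }t),$$
$$W_i^*=-\log(\text{gap between its first two reads at visit }0).$$
By Lemma S1, these variables satisfy (iii) exactly. The value $W_{it}$ is *available* when $Y_{it}\ge1$, and $W_i^*$ is available when $Y_{i0}\ge2$. This construction is the classical exponential representation of multinomial choice [19].

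Define the observed increments $\Delta_t=W_t-W_{t-1}$ and the absolute increments $\xi_t=x_t+g_t-x_{t-1}-g_{t-1}$. They differ by a multiple of $\mathbf 1$. Put $z=x_0+g^*$. Differencing (1) gives
$$\xi_1=u\alpha+\eta,\qquad \xi_{i2}=A_i\xi_1+\zeta_i\quad(i\in G),\tag{2}$$
where
$$\eta=(A-I)x_0+\gamma+\varepsilon_1+g_1-g_0,\qquad \zeta_i=\varepsilon_{i2}-\varepsilon_{i1}+g_{i2}-g_{i1}-A_i(g_1-g_0).$$
By (i) and (iii),
$$u\text{ is independent of }(z,\eta,\zeta),\qquad \zeta\text{ is independent of }(u,z).\tag{3}$$

### 5.2 Finite-sample confidence sets

Take $n$ even. Fix $q\in(0,1)$ and put $\lambda^2=2\log(2m^5/q)$. For a subject-level variable $V$, write $V_s^\dagger=V_{2s}-V_{2s-1}$ for $s\le n/2$. A pair $(U,V)$ *passes* if
$$\Big|\sum_sU_s^\dagger V_s^\dagger\Big|\le\lambda\Big\{\sum_s(U_s^\dagger V_s^\dagger)^2\Big\}^{1/2}.\tag{4}$$
A pair whose computation needs an unavailable value is also counted as passing. The *instruments* are $u$ and the differences $W_i^*-W_j^*=z_i-z_j$ for $i<j$.

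**Algorithm 1** (confidence sets for absolute effects)

1. For each admissible candidate $(G',A')$, put $a_i'=A_i'\mathbf 1$ and $R_i'=\Delta_{i2}-A_i'\Delta_1$ for $i\in G'$. Form the polytope
$$\Pi'=\{w\in\mathbb R^{G'}:\ w^\top\mathbf 1=w^\top a'=0,\ \|w\|_1\le1\}.$$
2. Retain the candidate if $(Z,w^\top R')$ passes for every instrument $Z$ and every vertex $w$ of $\Pi'$.
3. Let $\mathcal C_l$ be the set of $b\in\mathbb R$ such that, for some retained candidate, $(u,Q)$ passes for all $i<j$ in $G'$, where
$$Q=(a_i'-a_j')(\Delta_{l1}-bu)+R_i'-R_j'.$$

Adding multiples of $\mathbf 1$ to $\Delta_1$ and $\Delta_2$ changes neither $w^\top R'$ nor $Q$. Both can therefore be analyzed with $\xi_t$ in place of $\Delta_t$.

**Theorem 1.** *(a) Under (i)–(iii),*
$$\mathbb P(\alpha_l\in\mathcal C_l\text{ for all }l)\ge1-q.$$
*In particular, rejecting $\alpha_l=0$ when $0\notin\mathcal C_l$ controls the family-wise error rate, and hence the FDR, at level $q$.*

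*(b) Suppose in addition that the following hold for some $\kappa,\tau\in(0,1]$.*

*(iv) Each variable $V$ among $u,z_i,\xi_{i1},\xi_{i2}$ satisfies $(\mathbb E|V-\mathbb EV|^p)^{1/p}\le Kp$ for all $p\ge1$, and $\operatorname{var}(u)\ge1/K$.*

*(v) For every $v$ with $v^\top\mathbf 1=0$ and at most $8d$ nonzero entries, some instrument $Z$ has $|\operatorname{cov}(Z,v^\top\xi_1)|\ge\kappa\|v\|_1$.*

*(vi) After any $k+12d^2$ or fewer taxa are removed from $G$, there remain $i,j$ with $|a_i-a_j|\ge\tau$.*

*Put $\Lambda=\log(m/q)$ and suppose $n\ge C\max\{\Lambda^5,\Lambda/(\kappa\tau)^2\}$. Then, with probability at least $1-q-\mathbb P(\text{some value is unavailable})$,*
$$|b-\alpha_l|\le\frac{C}{\kappa\tau}\sqrt{\frac{\Lambda}{n}}\qquad\text{for all }l\text{ and all }b\in\mathcal C_l.$$

Condition (v) holds for a community that would be stationary without the intervention. Indeed, suppose that $x_1-u\alpha$ and $x_0$ have the same covariance matrix, and that $\operatorname{cov}(\varepsilon_1)\succeq\sigma^2I$. For $v$ as in (v),
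$$-\operatorname{cov}(v^\top z,v^\top\xi_1)=\tfrac12\operatorname{var}\{v^\top(x_1-u\alpha-x_0)\}\ge\tfrac12\sigma^2\|v\|_2^2\ge\frac{\sigma^2\|v\|_1^2}{16d}.\tag{5}$$
The variable $v^\top z$ is a combination of differences $z_i-z_j$ with total absolute weight $\|v\|_1/2$. Hence (v) holds with $\kappa=\min\{1,\sigma^2/(8d)\}$.

Condition (vi) holds for some $\tau>0$ whenever the row sums are distinct and $m\ge2k+12d^2+2$. For fixed $d$ and large $m$, nearly half of the taxa may therefore violate the model in the second interval.

For read counts, the conditional probability that $Y_{it}\le1$ is at most $2\exp(-N_t\pi_{it}/2)$, by Markov's inequality applied to $2^{-Y_{it}}$. All values are thus available with probability at least $1-q$ if $N_t\pi_{it}\ge2\log(6mn/q)$ throughout.

**Theorem 2.** *Let (1) hold for all taxa.*

*(a) Replacing $\alpha$ by $\alpha+\theta\mathbf 1$ leaves the compositions at visits $0$ and $1$ unchanged.*

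*(b) If the row sums of $A$ are equal, the same holds for any number of visits.*

*(c) Let $A$ be diagonal, $\alpha_1\ne0$ and $\theta\ne-\alpha_1$. There is a model satisfying (1) and (i), with effects $\alpha+\theta\mathbf 1$, that has the same compositions at all visits. Its matrix differs from $A$ only in the first column.*

*(d) Let $m\ge2(k+12d^2)+2$, $L\ge1$ and $\kappa\le1/(8d)$, and let $K$ exceed a suitable absolute constant. For every estimator $\hat\alpha$ based on $u$ and the exact compositions at three visits, there is a law satisfying (i)–(vi) under which*
$$\|\hat\alpha-\alpha\|_\infty\ge c\min\Big\{1,\ \sqrt{\frac{\log m}{n}}+\frac1{\tau\sqrt n}\Big\}$$
*with probability at least $c$. Without the term $1/(\tau\sqrt n)$, the bound holds even if the absolute abundances are observed.*

### 5.3 OLS estimation and bias correction

In Sections 5.3 and 5.4 all measurements are available, and we condition on $u_1,\dots,u_n$. Let $n\ge9$ and split the subjects into parts $I_1,I_2,I_3$, each of size at least $\lfloor n/3\rfloor$. We assume that $|u_s|\le1$ and that the centered sum of squares of $u$ over $I_3$ is at least $n/K$.

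Fix $K\ge32$ and $0<\tau\le1/4$. Let $\mathcal P(\tau)$ be the class of laws that satisfy (1) for all taxa, (i), (iii), and the following.

(vii) $A=\operatorname{diag}(\rho_1,\dots,\rho_m)$, with $|\rho_i|\le1$ and $m^{-1}\sum_i(\rho_i-\bar\rho)^2\ge\tau^2$. Also $|\alpha_i|\le K$.

(viii) The triples $(z_i,\eta_i,\zeta_i)$ are independent across taxa. Their coordinates have fourth central moments at most $K$, and $|\operatorname{cov}(z_i,\eta_i)|\ge1/K$.

Put $C_{i1}=\operatorname{cov}(z_i,\eta_i)$ and $C_{i2}=\operatorname{cov}(z_i,\rho_i\eta_i+\zeta_i)=\rho_iC_{i1}$. The vector $h_i=(C_{i2},-C_{i1})^\top$ is orthogonal to the pair of absolute effects $(\alpha_i,\rho_i\alpha_i)^\top$. We estimate the shift that restores this orthogonality.

**Algorithm 2** (bias correction from three visits)

1. Center $W^*,\Delta_1,\Delta_2$ across taxa, and regress each coordinate on $(1,u)$ by ordinary least squares (OLS) within each part.
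2. In $I_1$, let $S_{it}$ be the residual covariance between the $i$th coordinates of $W^*$ and $\Delta_t$, normalized by the residual degrees of freedom. Put
$$\hat C_{it}=\frac m{m-2}\Big\{S_{it}-\frac{\sum_jS_{jt}}{m(m-1)}\Big\},\qquad \hat h_i=(\hat C_{i2},-\hat C_{i1})^\top.$$
Compute $\hat h_i'$ from $I_2$ in the same way.
3. In $I_3$, let $D_i\in\mathbb R^2$ hold the slopes of the two centered increments of taxon $i$. Put
$$\hat\vartheta=-\Big(\sum_i\hat h_i'\hat h_i^\top\Big)^{-1}\sum_i\hat h_i'\hat h_i^\top D_i,$$
with $\hat\vartheta=0$ if the matrix is singular. Let $\hat\theta$ be its first coordinate, truncated to $[-K,K]$.

**Theorem 3.** *Let $r^2=(mn\tau^2)^{-1}+(mn^2\tau^4)^{-1}$. Then*
$$c\min(1,r^2)\le\inf_{\tilde\theta}\sup_{\mathcal P(\tau)}\mathbb E(\tilde\theta-\bar\alpha)^2\le\sup_{\mathcal P(\tau)}\mathbb E(\hat\theta-\bar\alpha)^2\le C\min(1,r^2).$$

The estimator does not use $\tau$. Uniformly consistent estimation is possible exactly when $n\sqrt m\,\tau^2\to\infty$.

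### 5.4 Testing procedure and asymptotic FDR control

Using all subjects, regress the centered first increment of taxon $i$ on $(1,u)$. Let $\tilde\alpha_i$ be the slope and $\hat\sigma_i$ the residual standard deviation. With $n_*=\sum_s(u_s-\bar u)^2$, put
$$T_i=\sqrt{n_*}\,(\tilde\alpha_i+\hat\theta)/\hat\sigma_i,\qquad p_i=2F_{n-2}(-|T_i|),$$
where $F_\nu$ is the $t$ distribution function. Let $\mathcal R$ be the set rejected by BH [20] at level $q$.

The *oracle* observes the absolute increments $\xi_1$ and computes the usual OLS quantities $\alpha_i^\circ,\sigma_i^\circ,T_i^\circ,p_i^\circ$. Write $\mathcal R^\circ(q)$ for its BH set, and $m_0$ for the number of taxa with $\alpha_i=0$.

**Theorem 4.** *Fix $q$ and $K$. Let $m\to\infty$ with $n\ge2+\log m$, and consider the laws in $\mathcal P(\tau)$ with Gaussian $\eta$.*

*(a) If $\tau/\tau_*\to\infty$, there are numbers $\delta_m\to0$ such that, uniformly over these laws,*
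$$\mathbb P\{\mathcal R^\circ(qe^{-\delta_m})\subseteq\mathcal R\subseteq\mathcal R^\circ(qe^{\delta_m})\}\to1,\qquad \operatorname{FDR}(\mathcal R)=q\,\frac{m_0}m+o(1).$$

*(b) Let $\tau/\tau_*\to0$, and take any procedure whose FDR is at most $q+o(1)$ uniformly over these laws. There is a sequence of such laws, with all taxa differential, under which the procedure makes a discovery with probability at most $q+o(1)$. Under the same laws, the oracle at any fixed level makes a discovery with probability tending to one.*

Part (a) places no condition on the number or the signs of the nonzero effects. It includes the global null.

### 5.5 Nonlinear dynamics

Consider one treatment arm. The average treatment effect is the difference between two arms in the mean change $\mathbb E(x_{i1}-x_{i0})$, so it suffices to identify this change in each arm.

**Theorem 5.** *Consider the models with the following properties.*

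- *The trajectories $(x_{i0},x_{i1},x_{i2})$ of $m\ge3$ taxa are independent, with moment generating functions finite near zero.*
- *Each $x_{i0}$ and $x_{i1}$ has support $\mathbb R$.*
- *$\mathbb E(x_{it}\mid x_{i,t-1})=f_i(x_{i,t-1})$ for $t=1,2$, with $f_i$ continuous and unknown.*

*Within this class, the joint law of the three compositions determines the mean changes if and only if there are no $a\ne0$ and $b$ such that*
$$f_i(x+a)=f_i(x)+b\qquad\text{for all }i\text{ and }x.$$

# Supplementary notes

## S1 Technical details

For a random variable, $\|\cdot\|_p$ denotes the $L^p$ norm. We use two published facts.

First, for independent centered $V_s$ and $p\ge2$, there is an absolute constant $C$ such that [21, Theorem 4.1]
$$\Big\|\sum_sV_s\Big\|_p\le C\Big\{\Big(p\sum_s\mathbb EV_s^2\Big)^{1/2}+p\,\big\|\max_s|V_s|\big\|_p\Big\}.\tag{S1}$$

Second, for independent p-values that are uniform under the null, BH at level $q$ has FDR exactly $qm_0/m$ [22]. In particular, it rejects something with probability $q$ when all p-values are uniform.

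We state seven lemmas, prove them, and then prove the theorems.

**Lemma S1.** *The variables built from read counts in Section 5.1 can be extended to the unavailable cases so that (iii) holds with i.i.d. standard Gumbel errors.*

**Lemma S2.** *The polytope $\Pi'$ has at most $m^3/3$ vertices.*

**Lemma S3.** *(a) If $U$ and $V$ are independent, (4) fails with probability at most $q/m^5$.*

*(b) Assume (iv) and $n\ge\Lambda^5$, and put $\delta=\sqrt{\Lambda/n}$. With probability at least $1-q$, the following holds simultaneously for all instruments $U$ and all linear combinations $V$ of $u$ and the $\xi_{it}$. If the coefficients of $V$ have $\ell_1$ norm at most $B$ and (4) holds, then $|\operatorname{cov}(U,V)|\le CB\delta$.*

Call a random vector in $\mathbb R^m$ *small* if it has mean zero and covariance matrix at most $(C/n)I$.

**Lemma S4.** *Over $\mathcal P(\tau)$, the vectors $(\hat C_{it}-C_{it})_{i\le m}$ are small for $t=1,2$.*

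For the lower bounds, put $\omega=2\tau$ and group the taxa in pairs. Give each pair the rates $(\omega,-\omega)$ or $(-\omega,\omega)$, according to independent fair signs. A leftover taxon has rate zero. Let $\alpha=\theta\mathbf 1$ with $0\le\theta\le1$, let $\gamma$ and the measurement errors vanish, and let $x_0,\varepsilon_1,\varepsilon_2$ be independent standard Gaussian vectors. Each choice of signs gives a law in $\mathcal P(\tau)$ with Gaussian $\eta$. Let $P_\theta$ be the law of the compositions of all subjects, averaged over the signs.

**Lemma S5.** *The total variation distance between $P_0$ and $P_\theta$ is at most $C\theta/r$.*

**Lemma S6.** *Let $\Psi(t)=-\log\{2F_\nu(-t)\}$. Uniformly in $\nu\ge1$ and $t\ge0$,*
$$\Psi'(t)\le C\sqrt{1+\Psi(t)},\qquad t\,\Psi'(t)\le C\{1+\Psi(t)\}.$$

**Lemma S7.** *Let $p_1^\circ,\dots,p_m^\circ$ be independent, with atomless concave distribution functions on $[0,1]$, and uniform under the null. Let $\delta\to0$ and put $\mathcal R_\pm=\mathcal R^\circ(qe^{\pm\delta})$. Suppose that, with probability tending to one, a random set $\mathcal R$ satisfies*
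$$\mathcal R_-\subseteq\mathcal R\subseteq\mathcal R_+,\qquad \{i:p_i^\circ\le e^{-\delta}q|\mathcal R|/m\}\subseteq\mathcal R\subseteq\{i:p_i^\circ\le e^{\delta}q|\mathcal R|/m\}.\tag{S2}$$
*Then $\operatorname{FDR}(\mathcal R)=qm_0/m+o(1)$.*

*Proof of Lemma S1.* Condition on the latent variables and library sizes. The randomly ordered reads of a sample have the law of the first $N_t$ terms of an infinite i.i.d. sequence with probabilities $\pi_{it}$. Use this sequence to mark a unit-rate Poisson process.

The arrivals of different taxa then form independent Poisson processes with rates $\pi_{it}$. The first two gaps for taxon $i$ are $E_{it}/\pi_{it}$ and $E_{it}'/\pi_{it}$, where all the $E_{it},E_{it}'$ are independent standard exponentials. Their joint law does not depend on the conditioning. Hence (iii) holds with $g_{it}=-\log E_{it}$, $g_i^*=-\log E_{i0}'$, $\ell_t=-\log\sum_j\exp(x_{jt})$ and $\ell^*=\ell_0$. ∎

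*Proof of Lemma S2.* We may assume $\Pi'\neq\{0\}$, so that every vertex $w$ has $\|w\|_1=1$. Suppose that $\tilde w$ is orthogonal to $\mathbf 1$ and $a'$, is supported within the support of $w$, and is not proportional to $w$. Subtracting a multiple of $w$, we may assume $\operatorname{sign}(w)^\top\tilde w=0$. Then $w\pm t\tilde w\in\Pi'$ for small $t$, which is impossible for a vertex.

So the two linear constraints leave only a line on the support of $w$. That support therefore has two or three elements, and it determines $w$ up to sign. Finally, $2\binom m2+2\binom m3\le m^3/3$. ∎

*Proof of Lemma S3.* (a) The products $U_s^\dagger V_s^\dagger$ are independent and symmetric. Conditionally on their absolute values, Hoeffding's inequality bounds the failure probability by $2\exp(-\lambda^2/2)=q/m^5$.

(b) The instruments and the $\xi_{it}$ form a list of at most $2m^2$ variables. Put $p=\log(8m^4/q)$, so that $2\le p\le C\Lambda$.

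Let $T_s$ be a product of $j\in\{2,4\}$ paired differences of variables in the list. By Hölder's inequality, $\|T_s\|_{p'}\le C(p')^j$ for all $p'\ge1$. Taking $p'=p+\log n$ gives
$$\big\|\max_s|T_s-\mathbb ET_s|\big\|_p\le C(p+\log n)^j\le Cn^{j/5}.$$
By (S1) and Markov's inequality, outside an event of probability $e^{-p}$ the average of the $T_s$ is within $C(\sqrt{p/n}+pn^{j/5-1})$ of its mean. Since $p\le Cn^{1/5}$, this is at most $C\delta$ for $j=2$ and at most $C$ for $j=4$.

Write $\langle\cdot\rangle$ for the average over the $n/2$ pairs, and take a union bound over pairs of variables in the list. By linearity and Minkowski's inequality, with probability at least $1-q$ all $U,V$ in the statement satisfy
$$|\langle U^\dagger V^\dagger\rangle-2\operatorname{cov}(U,V)|\le CB\delta,\qquad \langle(U^\dagger V^\dagger)^2\rangle^{1/2}\le CB.$$
If (4) holds, then $|\langle U^\dagger V^\dagger\rangle|\le C\lambda n^{-1/2}B\le CB\delta$. The claim follows. ∎

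*Proof of Lemma S4.* Fix $t$, and let $\phi_j$ be $\eta_j$ if $t=1$ and $\rho_j\eta_j+\zeta_j$ if $t=2$. Let $M$ be the residual projection in $I_1$, whose rank $\nu$ is at least $cn$. Define
$$B_{jl}=\nu^{-1}\sum_{s,s'\in I_1}M_{ss'}z_{js}\phi_{ls'}.$$
Since $M$ annihilates constants, we may take all variables to be centered.

We have $\mathbb EB_{jl}=C_{jt}\mathbb I(j=l)$ and $\operatorname{var}(B_{jl})\le C\|M\|_F^2/\nu^2\le C/n$. The diagonal entries are independent. Two off-diagonal entries are uncorrelated unless they involve the same unordered pair of taxa, because otherwise some taxon enters their product exactly once.

With $P=I-m^{-1}\mathbf 1\mathbf 1^\top$, we have $S_{it}=(PBP)_{ii}$. For a diagonal matrix $B$,
$$(PBP)_{ii}=(1-2/m)B_{ii}+m^{-2}\operatorname{tr}B,\qquad \operatorname{tr}(PBP)=(1-1/m)\operatorname{tr}B,$$
so the formula for $\hat C_{it}$ returns $B_{ii}$. In general, therefore, $\hat C_{it}=B_{ii}+U_i$, where $U_i$ is a linear combination of off-diagonal entries. Its coefficients are $O(1/m)$ in row and column $i$, and $O(1/m^2)$ elsewhere.

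Thus $\mathbb EU_i=0$ and $\mathbb EU_i^2\le C/(mn)$. For any $b\in\mathbb R^m$,
$$\operatorname{var}\Big(\sum_ib_i\hat C_{it}\Big)\le2\sum_ib_i^2\operatorname{var}(B_{ii})+2\|b\|_2^2\sum_i\mathbb EU_i^2\le C\|b\|_2^2/n.\qquad∎$$

*Proof of Lemma S5.* Put $y_0=x_0$ and $y_t=x_t-\theta u\mathbf 1$ for $t=1,2$. The compositions are functions of $y$, and
$$y_{i1}=\rho_iy_{i0}+\varepsilon_{i1},\qquad y_{i2}=\rho_i(y_{i1}+\theta u)+\varepsilon_{i2}.$$
We bound the Fisher information about $\theta$ in $y$. Different pairs of taxa are independent, and a leftover taxon contributes nothing.

Within one pair, write $\rho_i=\omega J\varsigma_i$, where $\varsigma=(1,-1)$ and $J$ is the hidden sign. If $J$ were known, the information would be $2\omega^2\sum_su_s^2\le2n\omega^2$. Hiding $J$ cannot increase it.

For $n\omega^2\le1$ we need a better bound. The mixture density of the pair, relative to the standard Gaussian law, is $\cosh(\omega B)\exp(-\omega^2V/2)$, where
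$$B=\sum_{i,s}\varsigma_i\{y_{is0}y_{is1}+(y_{is1}+\theta u_s)y_{is2}\},\qquad V=\sum_{i,s}\{y_{is0}^2+(y_{is1}+\theta u_s)^2\}.$$
With dots denoting derivatives in $\theta$, the score is
$$\omega\tanh(\omega B)\dot B-\omega^2\dot V/2.$$

Given $J$, each of $B$ and $\dot B=\sum_{i,s}\varsigma_iu_sy_{is2}$ is a sum of $2n$ independent terms with means $O(\omega)$ and bounded fourth moments. Hence $\|B\|_4+\|\dot B\|_4\le C(\sqrt n+n\omega)\le C\sqrt n$. Also $\|\dot V\|_2\le Cn$. Since $|\tanh x|\le|x|$, the score has $L^2$ norm at most $Cn\omega^2$.

The total information is therefore
$$I(\theta)\le Cm\min(n\tau^2,n^2\tau^4)\le C/r^2.$$
The total variation distance is at most $\frac12\int_0^\theta\sqrt{I(\theta')}\,d\theta'\le C\theta/r$. ∎

*Proof of Lemma S6.* Let $f$ be the $t$ density and put $\beta=(\nu+1)/(\nu+t^2)\le2$. For $x\ge t$ we have $-(\log f)'(x)\le\beta x$. Hence $f(t+y)\ge f(t)/e$ for $0\le y\le1/(\beta t+\sqrt\beta)$, and so
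$$\Psi'(t)=f(t)/F_\nu(-t)\le e(\beta t+\sqrt\beta).$$
Moreover,
$$2F_\nu(-t)\le\mathbb E\exp\{-t^2\chi_\nu^2/(2\nu)\}=(1+t^2/\nu)^{-\nu/2}.$$
Therefore $\beta t^2\le(\nu+1)\log(1+t^2/\nu)\le4\Psi(t)$. Both bounds follow. ∎

*Proof of Lemma S7.* Fix an integer $M$. We first show that
$$\mathbb P\{|\mathcal R_-|<\min(M,|\mathcal R_+|)\}\le2\delta M^2.\tag{S3}$$

Condition on $\mathcal R_+=I$, where $|I|=N\ge1$, and put $t_N=qe^\delta N/m$. This event is the intersection of $\{p_i^\circ\le t_N\text{ for all }i\in I\}$ with an event involving only the other p-values. So the variables $p_i^\circ/t_N$, $i\in I$, are conditionally independent. By concavity, they are stochastically no larger than uniform.

The set $\mathcal R_-$ is obtained by applying BH at level $a=e^{-2\delta}$ to these $N$ values. By monotonicity, it suffices to treat $N$ independent uniforms. For BH to make exactly $j<N$ rejections, exactly $j$ values must lie below $aj/N$. The other $N-j$, rescaled to $[0,1]$, must then give no rejection at level $a(N-j)/(N-aj)$. This has conditional probability
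$$1-\frac{a(N-j)}{N-aj}=\frac{N(1-a)}{N-aj}\le(1-a)(j+1).$$
Summing over $j<\min(M,N)$ proves (S3).

Next, let $V(t)$ count the null p-values not exceeding $t$. The process $V(t)/t$ is a reverse martingale [22]. With $t_0=e^{-\delta}qM/m$, Doob's inequality gives
$$\mathbb E\sup_{t_0\le t\le1}\Big\{\frac{V(t)}{mt}-\frac{m_0}m\Big\}^2\le\frac{4e^\delta}{qM}.$$
On the event $|\mathcal R_-|\ge M$, every set satisfying (S2) therefore has false discovery proportion $qm_0/m+O(\delta)+O_{\mathbb P}(M^{-1/2})$. The set $\mathcal R^\circ(q)$ is one such set.

If $|\mathcal R_-|<M$ and the event in (S3) does not occur, then $\mathcal R_-=\mathcal R_+$, and (S2) forces $\mathcal R=\mathcal R^\circ(q)$.

Letting $m\to\infty$ and then $M\to\infty$ shows that the false discovery proportions of $\mathcal R$ and $\mathcal R^\circ(q)$ differ by $o_{\mathbb P}(1)$. Both are bounded, and the second has mean $qm_0/m$. ∎

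*Proof of Theorem 1.* (a) Take the true pair $(G,A)$ as the candidate, with $b=\alpha_l$. By (2),
$$w^\top R'=w^\top\zeta,\qquad Q=(a_i-a_j)\eta_l+\zeta_i-\zeta_j.$$
By (3), the first variable is independent of every instrument, and the second is independent of $u$.

There are at most $m^2/2$ instruments. By Lemma S2, at most $m^5/6+m^3/2\le m^5$ pairs are checked over all $l$. By Lemma S3(a), all of them satisfy (4) with probability at least $1-q$. For read counts we apply this to the extended variables of Lemma S1. Counting further pairs as passing only enlarges the sets $\mathcal C_l$.

(b) Work on the event of Lemma S3(b), with all values available. Fix any retained candidate. Covariances below are computed with its coefficients held fixed.

*Step 1: almost all rows of the candidate are accurate.* At a vertex $w$ of $\Pi'$, the variable $w^\top R'=\sum_iw_i(\xi_{i2}-A_i'\xi_1)$ has coefficient norm at most $1+L$. Lemma S3(b) and convexity give a constant $C_1$ such that
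$$|\operatorname{cov}(Z,w^\top R')|\le C_1\delta\|w\|_1\tag{S4}$$
for all instruments $Z$ and all $w\in\mathbb R^{G'}$ orthogonal to $\mathbf 1$ and $a'$.

For $i\in G\cap G'$, put $E_i=A_i'-A_i$, and call $i$ *bad* if $\|E_i\|_1>C_1\delta/\kappa$. Suppose that four bad rows $E_i$ have pairwise disjoint supports. There is a nonzero $w$, supported on these four indices, that is orthogonal to $\mathbf 1$, $a$ and $a'$. Put $v^\top=\sum_iw_iE_i$.

Then $v^\top\mathbf 1=w^\top(a'-a)=0$, and $v$ has at most $8d$ nonzero entries. By disjointness,
$$\|v\|_1=\sum_i|w_i|\,\|E_i\|_1>C_1\delta\|w\|_1/\kappa.$$
Also $w^\top R'=w^\top\zeta-v^\top\xi_1$, and $\zeta$ is independent of the instruments. Condition (v) now contradicts (S4).

A maximal family of bad rows with disjoint supports thus has at most three members, and it covers at most $6d$ columns. Every bad row has a nonzero entry in one of these columns. Each column has at most $2d$ nonzero entries among the rows $E_i$. Hence at most $12d^2$ rows are bad.

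*Step 2: two accurate rows determine the scale.* Since $|G\setminus G'|\le k$, Condition (vi) supplies $i<j$ in $G\cap G'$, neither of them bad, with $|a_i-a_j|\ge\tau$. Put $D=a_i'-a_j'$. The assumption on $n$ gives
$$|D|\ge\tau-2C_1\delta/\kappa\ge\tau/2.$$

Suppose that this candidate places $b$ in $\mathcal C_l$. By (2) and (3), the corresponding $Q$ satisfies
$$\operatorname{cov}(u,Q)=\operatorname{var}(u)\{D(\alpha_l-b)-(E_i-E_j)\alpha\}.$$
Since $\alpha=\operatorname{cov}(u,\xi_1)/\operatorname{var}(u)$, Condition (iv) gives $\|\alpha\|_\infty\le C$. The coefficient norm of $Q$ is therefore at most $C+|D|\,|b-\alpha_l|$. Lemma S3(b) yields
$$|D|\,|b-\alpha_l|\le C\delta/\kappa+C\delta\,|D|\,|b-\alpha_l|.$$
The assumption on $n$ makes $C\delta\le1/2$. Hence $|b-\alpha_l|\le C\delta/(\kappa\tau)$. ∎

*Proof of Theorem 2.* (a) The replacement adds $\theta u\mathbf 1$ to $x_1$.

(b) If $A\mathbf 1=\rho\mathbf 1$, it adds $\theta u(1+\rho+\dots+\rho^{t-1})\mathbf 1$ to $x_t$.

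(c) Let $\iota_j$ be the $j$th unit vector, and put $S=I+(\theta/\alpha_1)\mathbf 1\iota_1^\top$. This matrix is invertible, and $Sx_t$ has the same composition as $x_t$. The process $Sx_t$ satisfies (1) with matrix $SAS^{-1}$, effects $S\alpha=\alpha+\theta\mathbf 1$, random effect $S\gamma$ and errors $S\varepsilon_t$. For $j\ne1$ we have $S\iota_j=\iota_j$, and hence $SAS^{-1}\iota_j=A\iota_j$.

(d) Let $\varsigma\in\{\pm1\}^m$ have at least $\lfloor m/2\rfloor$ entries of each sign. Take $A=(\tau/2)\operatorname{diag}(\varsigma)$, a fair sign $u$, $\gamma=0$, and no measurement error. Let $x_0,\varepsilon_1\sim N(0,I)$ and $\varepsilon_2\sim N(0,I+\varsigma\varsigma^\top)$ be independent.

For $\|\alpha\|_\infty\le1$, Conditions (i)–(iv) and (vi) hold. Since $-\operatorname{cov}(v^\top z,v^\top\xi_1)=v^\top(I-A)v\ge\|v\|_2^2/2$, the argument after (5) gives (v).

Compare $\alpha=0$ with $\alpha=\theta\mathbf 1$. Define $y$ as in the proof of Lemma S5. Then $\theta$ enters its law only through the term $(\theta\tau/2)u\varsigma$ in $y_2$. The Kullback–Leibler divergence for $n$ subjects is
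$$\frac{n\theta^2\tau^2}{8}\,\varsigma^\top(I+\varsigma\varsigma^\top)^{-1}\varsigma\le\frac{n\theta^2\tau^2}8.$$
For $\theta=\min\{1,1/(\tau\sqrt n)\}$, Pinsker's inequality bounds the total variation distance by $1/4$. Under one of the two laws, the error is then at least $\theta/2$ with probability at least $3/8$.

Next compare $\alpha=\theta\iota_j$ for $j=1,\dots,m$. The pairwise divergences of the absolute data are at most $2n\theta^2$. With $\theta=c\min\{1,\sqrt{(\log m)/n}\}$, Fano's inequality gives an error of at least $\theta/2$ with probability at least $c$ under one of these laws. The larger of the two bounds proves the claim. ∎

*Proof of Theorem 3.* For the lower bound, take $\theta=c\min(1,r)$ in Lemma S5, with $c$ small enough that the total variation distance is at most $1/2$. The average of the risks under $P_0$ and $P_\theta$ is then at least $\theta^2/8$.

For the upper bound, let $D_i^\circ$ hold the slopes of the absolute increments in $I_3$, and put $\vartheta=m^{-1}\sum_iD_i^\circ$. Then
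$$D_i=D_i^\circ-\vartheta,\qquad D_i^\circ=\alpha_i(1,\rho_i)^\top+N_i,$$
where the $N_i$ are independent and centered, with $\mathbb E\|N_i\|^2\le C/n$. Put $\hat H=m^{-1}\sum_i\hat h_i'\hat h_i^\top$. When $\hat H$ is invertible,
$$\hat\vartheta-\vartheta=-\hat H^{-1}\frac1m\sum_i\hat h_i'y_i,\qquad y_i=\hat h_i^\top D_i^\circ=(\hat h_i-h_i)^\top D_i^\circ+h_i^\top N_i.$$
Conditioning on $I_3$ and using Lemma S4 shows that $(y_i)$ is small. It is independent of the $\hat h_i'$.

Let $H=m^{-1}\sum_ih_ih_i^\top$. It dominates $K^{-2}$ times the matrix $m^{-1}\sum_i(\rho_i,-1)^\top(\rho_i,-1)$, which has determinant at least $\tau^2$ and trace at most $2$. Hence $\Omega=H^{-1/2}$ satisfies $\|\Omega\|^2\le C/\tau^2$. Moreover,
$$\frac1m\sum_i\|\Omega h_i\|^2=2,\qquad \frac1m\sum_i\mathbb E\|\Omega\hat h_i'\|^2\le2+\frac C{n\tau^2}.$$
So, for any small vector $(v_i)$ independent of the $\hat h_i'$,
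$$\mathbb E\Big\|\frac1m\sum_i\Omega\hat h_i'v_i\Big\|^2\le\frac C{mn}\Big(1+\frac1{n\tau^2}\Big)=C\tau^2r^2.\tag{S5}$$
The same bound holds for any small vector when $h_i$ replaces $\hat h_i'$.

Apply these bounds to each column of
$$\hat H-H=\frac1m\sum_i\hat h_i'(\hat h_i-h_i)^\top+\frac1m\sum_i(\hat h_i'-h_i)h_i^\top,$$
transposing the second sum. This gives $\mathbb E\|\Omega\hat H\Omega-I\|_F^2\le Cr^2$. The event $\mathcal E=\{\|\Omega\hat H\Omega-I\|_F\le1/2\}$ therefore fails with probability at most $Cr^2$.

On $\mathcal E$ we have $\hat H^{-1}=\Omega(\Omega\hat H\Omega)^{-1}\Omega$, where the middle factor has norm at most $2$. By (S5), $\mathbb E\{\|\hat\vartheta-\vartheta\|^2\mathbb I(\mathcal E)\}\le Cr^2$. Also $\mathbb E(\vartheta_1-\bar\alpha)^2\le C/(mn)\le Cr^2$. Truncation does not increase the error and bounds it by $2K$. This proves the upper bound. ∎

*Proof of Theorem 4.* The two regimes imply $nr^2\log m\to0$ and $nr^2\log m\to\infty$, respectively. By (viii), $\sigma_i^2=\operatorname{var}(\eta_i)$ lies between two positive constants. Put $\nu=n-2\ge\log m$ and $c_0=e^{-5/2}$. The Chernoff bound $\mathbb P(\chi_\nu^2\le x\nu)\le(ex)^{\nu/2}$, valid for $0<x<1$, gives
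$$\mathbb P(\sigma_i^\circ\le c_0\sigma_i)\le m^{-2}.\tag{S6}$$

(a) All bounds below are uniform over the laws. The difference
$$\tilde\alpha_i+\hat\theta-\alpha_i^\circ=\hat\theta-m^{-1}\sum_j\alpha_j^\circ$$
does not depend on $i$, and it is $O_{\mathbb P}(r)$ by Theorem 3. By the triangle inequality, $|\hat\sigma_i-\sigma_i^\circ|$ is at most the residual standard deviation of $m^{-1}\sum_j\eta_j$, which is $O_{\mathbb P}(m^{-1/2})$. Together with (S6), this gives, uniformly in $i$,
$$T_i=\{1+O_{\mathbb P}(m^{-1/2})\}\{T_i^\circ+o_{\mathbb P}(1/\sqrt{\log m})\}.$$

By Lemma S6, $\sqrt{1+\Psi}$ is Lipschitz in $t$, and its logarithm is Lipschitz in $\log t$. Hence
$$\sqrt{1-\log p_i}=\{1+O_{\mathbb P}(m^{-1/2})\}\Big\{\sqrt{1-\log p_i^\circ}+o_{\mathbb P}(1/\sqrt{\log m})\Big\}.$$
If $\max(p_i,p_i^\circ)\ge q/m$, both square roots are $O_{\mathbb P}(\sqrt{\log m})$. So $\log(p_i/p_i^\circ)=o_{\mathbb P}(1)$, uniformly over such $i$.

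There are therefore numbers $\delta_m\to0$ such that, with probability tending to one,
$$p_i^\circ\le e^{-\delta_m}t\ \Longrightarrow\ p_i\le t\ \Longrightarrow\ p_i^\circ\le e^{\delta_m}t\qquad\text{for all }i\text{ and all }t\ge q/m.$$
A BH set at level $q$ contains every set $I$ whose p-values are all at most $q|I|/m$. Also $\mathcal R=\{i:p_i\le q|\mathcal R|/m\}$. These facts give all the inclusions in (S2).

The oracle p-values are independent, and uniform under the null. The variable $(T_i^\circ)^2/\{\nu+(T_i^\circ)^2\}$ is a Poisson mixture of $\operatorname{Beta}(\frac12+j,\frac\nu2)$ laws. Its likelihood ratio against the null is thus nondecreasing, so $p_i^\circ$ has a concave distribution function. Lemma S7, applied along any sequence of laws, completes the proof of (a).

(b) Use the construction of Lemma S5 with
$$\theta=\min\{n^{-1/2},\ r(nr^2\log m)^{-1/4}\}.$$
Then $\theta=o(r)$ and $\theta\sqrt{n\log m}\to\infty$. Under $P_0$ every discovery is false, so the procedure makes one with probability at most $q+o(1)$. By Lemma S5, the same holds under $P_\theta$. It therefore holds for some fixed choice of signs, which we now take.

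The noncentrality parameters $\mu_i=\sqrt{n_*}\,\theta/\sigma_i$ satisfy $\mu_i\le1$ and $\min_i\mu_i\sqrt{\log m}\to\infty$. For a fixed level $q'$, define $t_m$ by $2F_\nu(-t_m)=q'/m$. The $t$ tail dominates the normal tail $\bar\Phi$, so $t_m\ge\sqrt{\log m}$ for large $m$.

Apply the inequality $\bar\Phi(x-\mu)\ge e^{\mu x-\mu^2/2}\bar\Phi(x)$ at $x=t_m\sigma_i^\circ/\sigma_i$, and use (S6). This gives
$$\mathbb P(T_i^\circ>t_m)\ge\exp(c_0\mu_it_m-1/2)\Big(\frac{q'}{2m}-\frac1{m^2}\Big).$$
The sum of these probabilities tends to infinity, and the events are independent. With probability tending to one, some $p_i^\circ$ is at most $q'/m$, and the oracle makes a discovery. ∎

*Proof of Theorem 5.* Write $\mathbf x_i=(x_{i0},x_{i1},x_{i2})$. We first use a cumulant form of Kotlarski's argument [23].

Fix distinct $i,j,l$. Consider a joint cumulant of order at least two whose first argument is a coordinate of $\mathbf x_i-\mathbf x_l$ and whose other arguments are coordinates of $\mathbf x_i-\mathbf x_j$. By multilinearity and independence, it equals the corresponding cumulant of $\mathbf x_i$. The compositions therefore determine the law of each $\mathbf x_i$ up to translation.

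They also determine the differences of the means. So, in any second model with the same law of compositions, $\mathbf x_i'$ has the law of $\mathbf x_i+(\theta_0,\theta_1,\theta_2)$, with a shift common to all taxa.

By continuity and full support, the regression functions of the two models satisfy
$$f_i'(x+\theta_0)=f_i(x)+\theta_1,\qquad f_i'(x+\theta_1)=f_i(x)+\theta_2$$
for all $x$. Hence $f_i(x+a)=f_i(x)+b$, with $a=\theta_1-\theta_0$ and $b=\theta_2-\theta_1$. If this forces $a=0$, the mean changes agree in the two models.

Conversely, suppose that such $a\ne0$ and $b$ exist. Shift every trajectory by $(0,a,a+b)$. The compositions are unchanged, and both transitions have regression function $f_i+a$. The shifted model thus lies in the class, and its mean changes are larger by $a$. ∎
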